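\documentclass{amsart}
\usepackage{amsmath,amssymb,booktabs,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbf E}
\newcommand{\PP}{\mathbf P}
\newcommand{\R}{\mathbf R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cL}{\mathcal L}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\PB}{\mathrm{PB}}
\newcommand{\PRB}{\mathrm{PRB}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\title[Penalty Thresholds for Bootstrapping the Lasso in GLM]{Sharp Penalty Thresholds for Bootstrapping the Lasso in Generalized Linear Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

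\begin{abstract}
When the Lasso penalty $\lambda_n$ is large enough to select variables, the bias of the estimator dominates its noise. In a generalized linear model this bias depends on the unknown coefficients. We ask how large $\lambda_n$ can be before the distribution of the Lasso stops being estimable, by the Bootstrap or by any other method. The dimension may grow exponentially in a power of $n$, and accuracy is measured uniformly over Euclidean balls. With $k$ selected covariates, there are two thresholds. The Perturbation and Pearson's Residual Bootstraps are consistent when $\lambda_n^2k=o(n^{3/2})$. We compute their errors and show that this condition cannot be improved in logistic regression. A Bootstrap centered at the post-Lasso maximum likelihood estimator stays consistent while $\lambda_nk=o(n)$, and it attains the local minimax risk, including the constant. The second threshold is an information limit. Past it, the Lasso can be consistent for both estimation and selection while every estimator of its distribution has worst-case error at least $1/2-o(1)$. The lower bounds also hold over convex sets, and so do the consistency results when $k=o(n^{2/5}/\log^4n)$.
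\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Generalized linear models (GLMs), introduced by Nelder and Wedderburn \cite{NW}, are the usual tool for regression with binary, count or positive responses. When the covariates outnumber the observations, such models are commonly fitted by the Lasso. The Bootstrap is then an attractive way to assess the error of the fit.

Consider independent responses $y_1,\dots,y_n$ and fixed covariates $x_1,\dots,x_n\in\R^d$. The response $y_i$ has the non-degenerate density $\exp\{y\theta_i-b(\theta_i)\}c(y)$, where $\theta_i=h(x_i^\top\beta)$. We write $\mu=b'\circ h$ for the inverse link and $\omega=\mu'h'$ for the Fisher weight. The link is canonical when $h$ is the identity. The negative log-likelihood and the Lasso estimator are
\[
\cL_n(t)=\sum_{i=1}^n\big\{b(h(x_i^\top t))-y_ih(x_i^\top t)\big\},\qquad
\bar\beta_n=\argmin_{t\in\R^d}\big\{\cL_n(t)+\lambda_n\|t\|_1\big\}.
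\]
Let $Q_\beta$ be the law of $n^{1/2}(\bar\beta_n-\beta)$ when $\beta$ is the true parameter. Two laws are compared through
\[
\Delta_\cA(Q,Q')=\sup_{E\in\cA}|Q(E)-Q'(E)|,
\]
where $\cA$ is the class $\cB$ of Euclidean balls or the class $\cC$ of Borel convex sets.

Choudhury and Das \cite{CD} estimate $Q_\beta$ in ultra high dimension, their regime (II), by a Perturbation Bootstrap (PB) and by Pearson's Residual Bootstrap (PRB). They prove that both are consistent when $\lambda_n\asymp n^{1/2+\tau}$ with $0<\tau<1/4$, $\log d=o(n^{2\tau/3})$, and there are $o(n^{(1-4\tau)/3})$ non-zero coefficients. One would not expect the restriction $\tau<1/4$ in linear regression. There the bias is determined by the signs of the coefficients, which are learned exactly. In a GLM the bias also depends on their values, which are not. This raises our question: \emph{for which penalties can $Q_\beta$ be estimated at all, and do PB and PRB reach that limit?}

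\subsection{Our Contributions}
Let $\beta(\lambda)$ be the noiseless Lasso, which minimizes $\E_\beta\cL_n(t)+\lambda\|t\|_1$, and let $k$ be the size of the support of $\beta(\lambda_n)$. Put $\Psi(x)=2\Phi(x/2)-1$, where $\Phi$ is the standard normal distribution function.

We first compute the errors of PB and PRB (Theorem \ref{thm:naive}). Up to a remainder, each equals $\Psi(\kappa_n)$ for an explicit non-random $\kappa_n$. For PB, $\kappa_n$ is the standardized length of
\[
n^{1/2}\{\beta(2\lambda_n)-2\beta(\lambda_n)+\beta\},
\]
so PB works only if the Lasso path is nearly straight. For a canonical link, $\kappa_n$ for PRB is half as large to leading order.

We then determine the best possible accuracy (Theorems \ref{thm:refit} and \ref{thm:lower}). It is governed by a $k\times k$ matrix $D_n$, the standardized derivative of the bias with respect to $\beta$. Over balls, $Q_\beta$ can be estimated consistently in the local minimax sense if and only if
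\[
\|D_n\|_\HS\to0 .
\]
For a canonical link this says that shrinkage changes the Fisher information by $o(1)$ in relative Hilbert--Schmidt norm. When $\|D_n\|_\HS\to0$ but dominates the error of the central limit theorem, the local minimax risk is asymptotic to $\E\|D_nZ\|/\sqrt{2\pi}$, where $Z\sim N(0,I_k)$. A Bootstrap centered at the post-Lasso maximum likelihood estimator attains this risk.

In general $\kappa_n=O(\lambda_n^2k/n^{3/2})$ and $\|D_n\|_\HS=O(\lambda_nk/n)$, and both orders are attained in logistic regression. For $\lambda_n=n^{1/2+\tau}$, $0<\tau<1/2$ and $\log d=o(n^{2\tau})$, the example of section \ref{sec:example} has the following errors over balls.
\begin{center}
\begin{tabular}{lcc}
\toprule
Sparsity & PB and PRB & Local minimax risk\\
\midrule
$k\ll n^{1/2-2\tau}$ & $\asymp\lambda_n^2k/n^{3/2}$ & $\asymp\lambda_nk/n$\\
$n^{1/2-2\tau}\ll k\ll n^{1/2-\tau}$ & $\to1$ & $\asymp\lambda_nk/n$\\
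$k\gg n^{1/2-\tau}$ & & $\ge1/2-o(1)$\\
\bottomrule
\end{tabular}
\end{center}
Thus $\tau<1/4$ is sharp for PB and PRB, and their correct sparsity exponent is $(1-4\tau)/2$. The limit for the problem itself is $\tau<1/2$, with exponent $(1-2\tau)/2$.

\subsection{Techniques used}
An expansion of the score around $\beta$ has a remainder of order $\lambda_n^2k/n^{3/2}$, so it cannot pass the first threshold. We expand around $\beta(\lambda_n)$ instead. The remainder is then of order $k/\sqrt n$ up to logarithms, whatever the penalty. Uniformly over local perturbations $v$, this gives
\[
Q_{\beta+v/\sqrt n}\approx N(m_1+A_nv,\Omega_n)
\]
for a vector $m_1$ and matrices $A_n,\Omega_n$ that do not depend on $v$. Estimating the law therefore amounts to estimating $A_nv$. The refitted estimator misses $v$ by a Gaussian vector, which gives the upper bound. Under a suitable prior the posterior of $v$ is close to a Gaussian law with the same covariance, and reflection about its center gives the lower bound. PB and PRB are handled by applying the same expansion conditionally on the data.

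\subsection{Related Literature}
The closest work is \cite{CD}, whose two methods descend from \cite{JYW} and \cite{MZ}. In linear regression, the Bootstrap for the Lasso was studied in fixed dimension by Knight and Fu \cite{KF} and by Chatterjee and Lahiri \cite{CL}. Das, Chatterjee and Lahiri \cite{DCL} obtained errors $O_p(n^{-1/2})$ for finitely many contrasts under the irrepresentable condition. Theorem \ref{thm:example} shows that in logistic regression no method has this accuracy locally uniformly, even for $k=1$.

Resampling from a refitted or thresholded estimator is an existing idea; see Liu and Yu \cite{LY}, Zhou \cite{Zhou} and \cite{CL} for linear models. What we add is its range of validity and its optimality in a GLM. Margin conditions on a noiseless problem, in place of the irrepresentable condition, were used by Bach \cite{Bach}. Our verification of the optimality conditions follows the primal-dual witness method of Wainwright \cite{Wain}.

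Local asymptotic minimaxity of the Bootstrap goes back to Beran \cite{Beran}. P\"otscher and Leeb \cite{PL} showed that the law of the Lasso cannot be estimated uniformly when coefficients are close to zero. Our obstruction is of another kind, since it occurs when the signs are recovered with probability tending to one. The logarithmic Sobolev argument for the posterior is borrowed from work on the Laplace approximation, in particular Katsevich \cite{Kat}. For sums of independent vectors we use the bounds of Fang and Koike \cite{FK}. Zhilova \cite{Zh26} and Ling \cite{Ling} recently removed the factor $d^{1/4}$ from the Berry--Esseen bound for such sums over convex sets. Those results concern the fluctuation term, whereas both of our thresholds come from the bias.

\subsection{Organization of the Paper}
Section \ref{sec:main} gives the conditions and the general results. Section \ref{sec:example} works out a logistic model in closed form. All proofs are in Appendix \ref{sec:proofs}.

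\section{Inference in GLM under a Large Penalty}\label{sec:main}
We begin with the regularity conditions and a Gaussian approximation. We then treat the Bootstrap methods, give the lower bound, and evaluate the quantities that appear in the errors.

\subsection{Regularity Conditions}
The symbol $\|\cdot\|$ denotes the Euclidean or operator norm. Let $J\neq\emptyset$ be the support of $\beta(\lambda_n)$, let $k=|J|$, and let $s\in\{-1,1\}^J$ be its vector of signs. We identify $\R^J$ with the vectors of $\R^d$ that vanish outside $J$, and write $z_i$ for the restriction of $x_i$ to $J$. Put
\[
\Sigma(t)=\frac1n\sum_{i=1}^n\omega(x_i^\top t)z_iz_i^\top,\qquad \Sigma=\Sigma(\beta),\qquad q=\Sigma^{-1}s,
\]
\[
\ell_n=\frac{\lambda_n}{\sqrt n},\qquad \nu_n=\frac{\lambda_n\sqrt k}{n},\qquad
\eta_n=\frac{\lambda_nk}{n},\qquad \rho_n=\frac{\lambda_n^2k}{n^{3/2}}.
\]
Here $\nu_n$ is the order of the Euclidean error of the Lasso, and $\rho_n$ and $\eta_n$ define the two thresholds. Below, $B\ge2$ is a fixed constant. The constant $M$ is sufficiently large in terms of $B$, the functions $b,h$ and the law of the Bootstrap weights.

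\begin{enumerate}[label=(C.\arabic*)]
\item The function $h$ is four times continuously differentiable, has $h'>0$, and takes values in the interior of the natural parameter space. For each possible response $y$, $b(h(\cdot))-yh(\cdot)$ is strictly convex. Also $|x_{ij}|\le B$ and $|x_i^\top\beta|\le B$ for all $i,j$.
\item For every unit vector $u\in\R^J$, $n^{-1}\sum_i(z_i^\top u)^2\ge1/B$ and $n^{-1}\sum_i(z_i^\top u)^4\le B$.
\item The set $J$ contains the support of $\beta$. At $\lambda=\lambda_n$ we have $\max_i|x_i^\top\beta(\lambda)|\le B$,
\[
\min_{j\in J}|\beta_j(\lambda)|\ge\frac{\lambda}{Bn},\qquad
\max_{j\notin J}\big|\E_\beta\,\partial_j\cL_n(\beta(\lambda))\big|\le\Big(1-\frac1B\Big)\lambda .
\]
\item $\ell_n\ge\log^6n$, $\;k\le\sqrt n/\log^6n$, $\;\nu_n\le1/M$, and $M(1+\nu_n\log n)\log d\le\ell_n^2$.
\end{enumerate}

The requirements on $b$ and $h$ hold in linear, logistic, probit, Poisson, gamma and negative binomial regression with the links used in \cite{CD}. Condition (C.3) says that the noiseless Lasso is not about to gain or lose a variable. It allows $J$ to contain irrelevant covariates. The next proposition shows that it follows from irrepresentable and beta-min conditions like (B.4) and (B.3.ii) of \cite{CD}. Write $S_j=n^{-1}\sum_i\omega(x_i^\top\beta)x_{ij}z_i^\top$.

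\begin{proposition}\label{prop:irr}
Take $J$ and $s$ to be the support and signs of $\beta$. Assume (C.1), (C.2), $\max_i|x_i^\top\beta|\le B-1$, and
\[
\max_{j\notin J}|S_jq|\le1-2/B,\qquad \min_{j\in J}|\beta_j|\ge M\nu_n,\qquad \eta_n\le1/M .
\]
Then $\beta(\lambda_n)$ and $\beta(2\lambda_n)$ both have support $J$ and signs $s$, and (C.3) holds at both penalties.
\end{proposition}

\subsection{Gaussian Approximation}
Let $m_t=\sqrt n\{\beta(t\lambda_n)-\beta\}$, so that $m_1$ is the scaled bias of the noiseless Lasso. Define
\[
H_n=n^{-1}\E_\beta\nabla_J^2\cL_n(\beta(\lambda_n)),\quad
V_n=n^{-1}\Var_\beta\nabla_J\cL_n(\beta(\lambda_n)),\quad
\Omega_n=H_n^{-1}V_nH_n^{-1},
\]
\[
A_n=H_n^{-1}\Big\{\frac1n\sum_{i=1}^n\mu'(x_i^\top\beta)\,h'(x_i^\top\beta(\lambda_n))\,z_iz_i^\top\Big\}-I_k,\qquad
D_n=\Omega_n^{-1/2}A_n\Sigma^{-1/2}.
\]
The matrix $A_n$ is the Jacobian of $\beta(\lambda_n)-\beta$ with respect to $\beta_J$. For a canonical link, $V_n=\Sigma$ and $H_n=\Sigma(\beta(\lambda_n))$, so that
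\[
\|D_nu\|=\big\|\{I_k-\Sigma^{-1/2}\Sigma(\beta(\lambda_n))\Sigma^{-1/2}\}u\big\|\quad\text{for all }u .
\]
For $v\in\R^J$ write $\beta_v=\beta+v/\sqrt n$. The remainder terms are
\[
e_n(\cB)=k\,n^{-1/2}\log^5n,\qquad e_n(\cC)=k^{1/4}e_n(\cB).
\]
Under (C.4), $e_n(\cB)\le\min(1,\eta_n)/\log n$.

\begin{theorem}\label{thm:gauss}
Assume (C.1)--(C.4). Uniformly over $v\in\R^J$ with $\|v\|_\infty\le2\log^2n$, we have $\PP_{\beta_v}\{\sgn\bar\beta_n=\sgn\beta(\lambda_n)\}=1-O(1/n)$ and
\[
\Delta_\cA\big(Q_{\beta_v},\,N(m_1+A_nv,\Omega_n)\big)=O(e_n(\cA)),\qquad\cA\in\{\cB,\cC\}.
\]
\end{theorem}

It is shown in \cite{CD} that a Gaussian approximation with mean zero fails. By Theorem \ref{thm:gauss}, the law is nevertheless close to a Gaussian one, and the difficulty lies in estimating its mean.

\subsection{Bootstrap Approximations}
Let $\psi_i(a)=\{\mu(a)-y_i\}h'(a)$. Let $\zeta_1,\dots,\zeta_n$ be independent draws from a fixed sub-exponential law with mean zero and variance one, independent of the data. In the notation of \cite{CD}, $\zeta_i=G_i^*/\mu_{G^*}-1$. The PB replicate with center $\tilde\beta$ is
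\begin{equation}\label{eq:pb}
\beta^*=\argmin_t\Big\{\cL_n(t)-\sum_{i=1}^n\psi_i(x_i^\top\tilde\beta)(1-\zeta_i)\,x_i^\top t+\lambda_n\|t\|_1\Big\}.
\end{equation}
For PRB, form the residuals $\{y_i-\mu(x_i^\top\tilde\beta)\}/b''(h(x_i^\top\tilde\beta))^{1/2}$, subtract their mean, and draw $e_1^*,\dots,e_n^*$ from them with replacement. The replicate is
\begin{equation}\label{eq:prb}
\beta^*=\argmin_t\Big\{\frac12\sum_{i=1}^n\big[e_i^*-\omega(x_i^\top\tilde\beta)^{1/2}x_i^\top(t-\tilde\beta)\big]^2+\lambda_n\|t\|_1\Big\}.
\end{equation}
In both cases $Q_\beta$ is estimated by the conditional law of $\sqrt n(\beta^*-\tilde\beta)$. Any measurable convention may be used when a minimizer does not exist or is not unique.

\subsubsection{Bootstraps centered at the Lasso}
Let $\hat Q^\PB$ and $\hat Q^\PRB$ be the estimators of \cite{CD}, which take $\tilde\beta=\bar\beta_n$. Define
\[
m^\PB=m_2-m_1,\qquad m^\PRB=-\ell_n\Sigma(\beta(\lambda_n))^{-1}s,\qquad
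\kappa_n^\bullet=\|\Sigma^{1/2}(m^\bullet-m_1)\|,
\]
where $\bullet$ stands for PB or PRB.

\begin{theorem}\label{thm:naive}
Assume (C.1)--(C.4) and $\eta_n\le1/M$. Assume also that $\beta(2\lambda_n)$ has support $J$ and signs $s$, and that (C.3) holds at $2\lambda_n$. Then, for both methods and both classes,
\begin{align*}
\Delta_\cA\big(\hat Q^\bullet,N(m^\bullet,\Sigma^{-1})\big)&=O_p(\eta_n+e_n(\cA)),\\
\Delta_\cA(\hat Q^\bullet,Q_\beta)&=\Psi(\kappa_n^\bullet)+O_p(\eta_n+e_n(\cA)).
\end{align*}
If $\kappa_n^\bullet\to\infty$, then $\Delta_\cA(\hat Q^\bullet,Q_\beta)\to1$ in probability.
\end{theorem}

So when $\eta_n+e_n(\cA)\to0$, each method is consistent exactly when its $\kappa_n^\bullet$ tends to zero. PB shrinks an estimator that has already been shrunk. It therefore uses the increment of the path over $[\lambda_n,2\lambda_n]$ to estimate the increment over $[0,\lambda_n]$.

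\subsubsection{Bootstraps centered at the refitted estimator}
Let $\hat\beta_n$ be the maximum likelihood estimator on the support of $\bar\beta_n$. The parametric Bootstrap $Q_{\hat\beta_n}$ draws responses from the model at $\hat\beta_n$, computes their Lasso estimator $\beta^*$ with penalty $\lambda_n$, and uses the law of $\sqrt n(\beta^*-\hat\beta_n)$. The local risk of an estimator $\hat Q$ is
\[
\mathrm{Risk}_\cA(\hat Q)=\sup_{v\in\R^J,\ \|v\|_\infty\le\log^2n}\E_{\beta_v}\Delta_\cA(\hat Q,Q_{\beta_v}).
\]

\begin{theorem}\label{thm:refit}
Assume (C.1)--(C.4). Let $\hat Q$ be $Q_{\hat\beta_n}$ or, when the link is canonical, the PB estimator \eqref{eq:pb} with center $\hat\beta_n$. Then, with $Z\sim N(0,I_k)$,
\[
\mathrm{Risk}_\cA(\hat Q)\le(1+o(1))\,\E\Psi(\|D_nZ\|)+O(e_n(\cA)).
\]
\end{theorem}

The only additional computation is one $k$-dimensional likelihood fit before resampling begins.

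\subsection{A Lower Bound for All Methods}
Let $R_n(\cA)$ be the infimum of $\mathrm{Risk}_\cA(\hat Q)$ over all probability measures $\hat Q$ computed from the data. These estimators may use $J$, $s$ and the center $\beta$ of the neighborhood.

\begin{theorem}\label{thm:lower}
Under (C.1)--(C.4),
\[
R_n(\cC)\ge R_n(\cB)\ge\tfrac12(1-\log^{-2}n)\,\E\Psi(2\|D_nZ\|)-O(e_n(\cB)).
\]
\end{theorem}

Together, the last two theorems answer the question of the introduction.

\begin{corollary}\label{cor:minimax}
Assume (C.1)--(C.4).
\begin{enumerate}[label=(\alph*)]
\item If $e_n(\cA)\to0$, which is automatic for balls, then $R_n(\cA)\to0$ if and only if $\|D_n\|_\HS\to0$.
\item If $\|D_n\|_\HS\to0$ and $e_n(\cA)=o(\|D_n\|_\HS)$, then $R_n(\cA)$ and the risks in Theorem \ref{thm:refit} all equal $(1+o(1))\,\E\|D_nZ\|/\sqrt{2\pi}$.
\item If $\|D_n\|_\HS\to\infty$, then $\liminf R_n(\cA)\ge1/2$.
\end{enumerate}
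\end{corollary}

\subsection{The Size of the Errors}
The errors are described by the three matrices
\[
K_r=\frac1n\sum_{i=1}^n(\mu''h'+r\mu'h'')(x_i^\top\beta)\,(z_i^\top q)\,z_iz_i^\top,\qquad r=0,1,2,
\]
which coincide for a canonical link.

\begin{proposition}\label{prop:size}
Assume (C.1)--(C.4), and for the first line also the conditions at $2\lambda_n$ in Theorem \ref{thm:naive}. In Euclidean and operator norm,
\begin{align*}
m^\PB-m_1&=-\lambda_n^2n^{-3/2}\,\Sigma^{-1}K_2q+O(\rho_n\nu_n),\\
m^\PRB-m_1&=-\tfrac12\lambda_n^2n^{-3/2}\,\Sigma^{-1}K_0q+O(\rho_n\nu_n),\\
D_n&=\lambda_nn^{-1}\,\Sigma^{-1/2}K_1\Sigma^{-1/2}+O(\nu_n^2).
\end{align*}
In particular, $\kappa_n^\bullet=O(\rho_n)$ and $\|D_n\|_\HS=O(\eta_n)$.
\end{proposition}

Consequently, under the respective conditions and when $e_n(\cA)\to0$, PB and PRB are consistent if $\rho_n\to0$. The refitted Bootstrap is consistent if $\eta_n\to0$.

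\begin{rem}
The matrix $K_r$ vanishes for every design when $\mu'(h')^r$ is constant. This gives the identity link for $r=0$ and the variance stabilizing link for $r=1$. For $r=2$ it gives the link that removes the cubic term of the expected log-likelihood. All three belong to the family of parametrizations discussed by Hougaard \cite{Hou}. In gamma regression with the log link, $D_n=0$, while $K_0=-K_2$ need not vanish.
\end{rem}

\begin{rem}
Our results have the following limits. The penalty is non-random. The eigenvalues of $\Sigma$ and the linear predictors must be bounded, whereas \cite{CD} allows eigenvalues that degenerate polynomially. Over convex sets our upper bounds need $k=o(n^{2/5}/\log^4n)$, so for that class we establish the first threshold only for $\tau>1/20$ and the second only for $\tau>1/10$. Finally, Theorem \ref{thm:lower} concerns the whole law. It does not exclude valid intervals for a contrast chosen in advance.
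\end{rem}

\section{An Example in Logistic Regression}\label{sec:example}
This section shows that both thresholds are attained. Fix $\theta>0$, $0<\tau<1/2$ and $0\le\alpha<\min(1/2,1-2\tau)$. Let $n$ run through the powers of four, and take
\[
\lambda_n=n^{1/2+\tau},\qquad k=\lceil n^\alpha\rceil,\qquad \log d=o(n^{2\tau}).
\]
Let $(a_i,w_i)\in\{-1,1\}\times\{-1,1\}^k$, $1\le i\le n$, be the rows of an orthogonal array of strength four. This means that any four columns show each sign pattern equally often. The duals of double-error-correcting BCH codes give such arrays with up to $\sqrt n-1$ columns \cite{HSS}. With $\mathbf 1$ the vector of $k$ ones, set
\[
z_i=\frac{a_i}{\sqrt k}\mathbf 1+\Big(I_k-\frac{\mathbf 1\mathbf 1^\top}{k}\Big)w_i,\qquad \beta_J=\frac{\theta}{\sqrt k}\mathbf 1 .
\]
The remaining $d-k$ columns of the design are arbitrary $\pm1$ vectors orthogonal to $(a_1,\dots,a_n)$, and their coefficients are zero. Put $c_\theta=4\sinh(\theta)\cosh(\theta/2)$.

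\begin{theorem}\label{thm:example}
In this logistic model, $\PP(\sgn\bar\beta_n=\sgn\beta)\to1$ and $\|\bar\beta_n-\beta\|\to0$ in probability. The following statements hold for $\cA=\cB$. They also hold for $\cA=\cC$ when $\alpha<4\tau$.
\begin{enumerate}[label=(\alph*)]
\item If $\alpha\le1/2-2\tau$, the errors of PB and PRB are respectively $(1+o_p(1))\Psi(c_\theta\rho_n)$ and $(1+o_p(1))\Psi(c_\theta\rho_n/2)$.
\item If $1/2-2\tau<\alpha<1/2-\tau$, both errors tend to one in probability. Moreover, the confidence balls centered at $\bar\beta_n$ and calibrated by PB or PRB have coverage tending to zero, at every fixed nominal level.
\item If $\alpha<1/2-\tau$, then
\[
R_n(\cA)=(1+o(1))\sqrt{2/\pi}\,\sinh(\theta)\,\nu_n\,\E\|Z\|\asymp\eta_n,
\]
and both refitted Bootstraps attain this risk.
\item If $\alpha>1/2-\tau$, then $\liminf R_n(\cA)\ge1/2$.
\end{enumerate}
\end{theorem}

The case $\alpha=0$, $\tau=1/4$ of (a) shows that PB and PRB are inconsistent at $\lambda_n=n^{3/4}$ with a single relevant covariate. Even where they are consistent, their errors exceed the minimax risk by a factor of order $\lambda_n/\sqrt n$.

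\appendix

\section{Proofs of Requisite Lemmas and Main Results}\label{sec:proofs}

\subsection{Notation and Basic Bounds}
We drop the subscript $n$ and take $n$ large. The constants $C,c$, and those implicit in $O(\cdot)$, depend on $B$, $b$, $h$ and the law of $\zeta_1$, but not on $M$. By (C.1) and (C.2), the eigenvalues of $\Sigma$ lie in $[1/\Lambda,\Lambda]$ for such a constant $\Lambda\ge1$. Put $L=\log n$ and $\epsilon=e_n(\cB)$. We have $\rho=\eta\ell$, and (C.4) gives
\[
\epsilon\le\min(1,\eta)/L,\qquad \nu\sqrt kL^2\le\ell/L,\qquad L^2\sqrt{k/n}\le\nu .
\]

For $u\in\R^J$ let $t_i(u)=x_i^\top\beta+z_i^\top u/\sqrt n$, and let $\mathcal R=\{u:\max_i|t_i(u)|\le B+1\}$. This set is convex. Since $\|z_i\|\le B\sqrt k$, it contains every point within distance $O(\sqrt kL^2)$ of $0$ or $m_1$. The same holds for $m_2$ when (C.3) holds at $2\lambda$. On $[-B-1,B+1]$, the functions $\mu'$, $h'$ and $b''\circ h$ are bounded away from zero, and all derivatives used below are bounded. Under $\PP_v=\PP_{\beta_v}$ with $v\in\mathcal R$, the errors $\varepsilon_i=y_i-\mu(t_i(v))$ are uniformly sub-exponential.

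Equip $\R^d$ with the norm $\|w\|_\circ=\|w_J\|+\|w\|_\infty$. For real $a_i$ and $u_1,\dots,u_r\in\R^J$ with $r\le3$, H\"older's inequality and (C.2) give
\begin{equation}\label{eq:holder}
\Big\|\frac1n\sum_ia_i(z_i^\top u_1)\cdots(z_i^\top u_r)\,x_i\Big\|_\circ\le C\max_i|a_i|\;\|u_1\|\cdots\|u_r\| .
\end{equation}
For $r\le2$, the maximum may be replaced by $(n^{-1}\sum_ia_i^4)^{1/4}$. Define
\begin{align*}
F(u,v)&=n^{-1/2}\sum_i\{\mu(t_i(v+u))-\mu(t_i(v))\}\,h'(t_i(v+u))\,x_i,\\
W(u)&=n^{-1/2}\sum_i\varepsilon_i\,h'(t_i(u))\,x_i,\qquad
\hat F(u)=n^{-1/2}\nabla\cL_n(\beta_u).
\end{align*}
Under $\PP_v$ we have $\hat F(v+u)=F(u,v)-W(v+u)$. Also
\[
F(0,v)=0,\qquad \partial_uF(0,v)=S(v):=n^{-1}\sum_i\omega(t_i(v))\,x_iz_i^\top .
\]
We write $S=S(0)$. A subscript $J$ selects the rows in $J$, so $S_J=\Sigma$. By \eqref{eq:holder}, when $v,v+u\in\mathcal R$, the derivatives of $F$ as a map into $(\R^d,\|\cdot\|_\circ)$ satisfy
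\begin{equation}\label{eq:deriv}
\|\partial^rF(u,v)\|\le Cn^{-(r-1)/2},\qquad r=1,2,3 .
\end{equation}
Finally, direct differentiation gives $H=\partial_uF_J(m_1,0)$ and $A=-H^{-1}\partial_vF_J(m_1,0)$.

\subsection{Requisite Lemmas}
The first lemma collects known Gaussian estimates. Put $\gamma_\cB=1$ and $\gamma_\cC=k^{1/4}$.

\begin{lemma}\label{lem:known}
Let $\Omega$ be a positive definite $k\times k$ matrix and let $\cA\in\{\cB,\cC\}$.
\begin{enumerate}[label=(\alph*)]
\item Let $Y_1,\dots,Y_n$ be independent centered vectors whose sum has law $Q$ and covariance $\Omega$. Put $\delta=\min\{\|\Omega^{-1}\|(\sum_i\E\|Y_i\|^4)^{1/2},1/e\}$. Then $\Delta_\cA(Q,N(0,\Omega))\le C\gamma_\cA\delta|\log\delta|$.
\item For $E\in\cA$, the $N(m,\Omega)$ measure of the set of points within distance $t$ of the boundary of $E$ is at most $C\gamma_\cA\|\Omega^{-1}\|^{1/2}t$.
\item The total variation distance between $N(m,\Omega)$ and $N(m',\Omega')$ is at most $C\{\|\Omega^{-1/2}(m-m')\|+\|\Omega^{-1}\|\,\|\Omega-\Omega'\|_\HS\}$.
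\item $\Delta_\cA(N(m,\Omega),N(m',\Omega))=\Psi(\|\Omega^{-1/2}(m-m')\|)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from Theorems 2.1 and 3.1 of \cite{FK}. For (b), see \cite{Ball} for convex sets and Lemma A.2 of \cite{Zh20} for balls. For (c), see \cite{DMR}. The right side of (d) is the total variation distance. It is attained on an open half-space, which is an increasing union of balls.
\end{proof}

A ball or convex set of $\R^d$ meets $\R^J$ in a set of the same kind. Hence the lemma applies to laws carried by $\R^J$.

\begin{lemma}\label{lem:bias}
Let $t=1$, or let $t=2$ under the conditions at $2\lambda$ in Theorem \ref{thm:naive}. Then $\|m_t\|\le C\ell\sqrt k$,
\begin{gather}
\|m_t+t\ell q\|+\|F(m_t,0)+t\ell Sq\|_\circ\le C\rho,\label{eq:first}\\
m_t=-t\ell q-\frac{t^2\ell^2}{2\sqrt n}\,\Sigma^{-1}K_2q+O(\rho\nu).\label{eq:second}
\end{gather}
Moreover, $\|H-\Sigma\|+\|V-\Sigma\|+\|\partial_vF(m_1,0)\|+\|A\|+\|D\|\le C\nu$.
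\end{lemma}

\begin{proof}
The optimality conditions of the noiseless Lasso give $F_J(m_t,0)=-t\ell s$. Since $\mu'$ and $h'$ are bounded below,
\[
c\|m_t\|^2\le m_t^\top F_J(m_t,0)\le t\ell\sqrt k\,\|m_t\|,
\]
which is the first claim. By \eqref{eq:deriv}, $\|F(m_t,0)-Sm_t\|_\circ\le C\|m_t\|^2/\sqrt n\le C\rho$. This implies \eqref{eq:first}. Taking one more term in the Taylor expansion,
\[
-t\ell s=\Sigma m_t+\frac1{2n^{3/2}}\sum_i(\mu''h'+2\mu'h'')(t_i(0))\,(z_i^\top m_t)^2z_i+O(\|m_t\|^3/n).
\]
The remainder is $O(\rho\nu)$. By \eqref{eq:holder} and \eqref{eq:first}, replacing $m_t$ by $-t\ell q$ in the quadratic term also costs $O(\rho\nu)$. This proves \eqref{eq:second}.

If $m_1$ is replaced by $0$ in the formulas for $H$, $V$ and $\partial_vF(m_1,0)$, these become $\Sigma$, $\Sigma$ and $0$. By \eqref{eq:holder}, each change has norm at most $C\|m_1\|/\sqrt n\le C\nu$. The bounds on $A$ and $D$ follow because $\nu\le1/M$.
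\end{proof}

\begin{lemma}\label{lem:noise}
Let $\|v\|_\infty\le2L^2$, and let $w$ be $0$ or one of the vectors $m_t$ of Lemma \ref{lem:bias}. With $\PP_v$-probability $1-O(1/n)$, all of the following hold:
\begin{enumerate}[label=(\alph*)]
\item $\max_i|\varepsilon_i|\le CL$, $\;n^{-1}\sum_i\varepsilon_i^8\le C$, and $\|\partial^2W\|\le CL/\sqrt n$ on $\mathcal R$;
\item $\|\partial W_J(w)\|\le C\sqrt{kL/n}$, and each row of $\partial W(w)$ has norm at most $\nu$;
\item for $\|u\|\le6\sqrt kL^2$, $\;\|W_J(w+u)-W_J(w)\|\le C\epsilon$ and $\|W(w+u)-W(w)\|_\infty\le C\ell/L$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from a union bound, Chebyshev's inequality and \eqref{eq:holder}. Next,
\[
\partial W(w)=n^{-1}\sum_i\varepsilon_ih''(t_i(w))\,x_iz_i^\top .
\]
For the block of rows in $J$, the sub-exponential matrix Bernstein inequality \cite[Theorem 6.2]{Tropp} applies with variance and scale parameters $Ck/n$. It bounds the probability that the norm exceeds $t$ by $2k\exp\{-cnt^2/(k(1+t))\}$, which gives the first claim of (b).

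Since $\ell\le\sqrt n$, the scalar Bernstein inequality shows that a given entry exceeds $\ell/\sqrt n$ in modulus with probability at most $2e^{-c\ell^2}$. A union bound over the $dk$ entries and (C.4) give the second claim. Part (c) follows from (a), (b) and Taylor's theorem.
\end{proof}

The next lemma gives a Bahadur representation that serves both the estimator and its Bootstrap versions.

\begin{lemma}\label{lem:bahadur}
Let $f(u)$ be a random, continuously differentiable, strictly convex function of $(x_i^\top u)_{i\le n}$. Fix $\tilde\beta\in\R^J$, and let $U$ minimize $f(u)+\ell\|u+\sqrt n\tilde\beta\|_1$ over $\R^d$. Suppose that
\[
\nabla f(m+u)=p-Y+Gu+R(u)\quad(u\in\R^J),\qquad Y=n^{-1/2}\sum_i\xi_ix_i,
\]
where $m\in\R^J$, $p\in\R^d$ and the $d\times k$ matrix $G$ are non-random, and:
\begin{enumerate}[label=(\alph*)]
\item $p_J=-\ell s$, $\;|p_j|\le(1-\frac1{2B})\ell$ for $j\notin J$, and $s_j(\sqrt n\tilde\beta_j+m_j)\ge\frac\ell{2B}$ for $j\in J$;
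\item the $\xi_i$ are independent and centered, $\E|\xi_i|^r\le r!\,\sigma_i^2(CL)^{r-2}$ for $r\ge2$, and $n^{-1}\sum_i(\sigma_i^4+\E\xi_i^4)\le C$;
\item the rows of $G$ have norm at most $C$, and $G_J$ and $\Gamma=\Var Y_J$ are symmetric with eigenvalues in $[1/(2\Lambda),2\Lambda]$;
\item with probability $1-O(1/n)$, $\|R_J(u)\|\le C\epsilon$ and $\|R(u)\|_\infty\le C\ell/L$ whenever $\|u\|\le\sqrt kL$.
\end{enumerate}
Then, with probability $1-O(1/n)$, $U$ is unique, $U+\sqrt n\tilde\beta$ has support $J$ and signs $s$, and
\[
U=m+G_J^{-1}Y_J+O(\epsilon),\qquad \|U-m\|_\infty\le L,\qquad \|\nabla f(U)-p\|_\infty\le\frac{\ell}{16B}.
\]
The law of $U$ is within $O(e_n(\cA))$ of $N(m,G_J^{-1}\Gamma G_J^{-1})$ in the distance $\Delta_\cA$.
\end{lemma}

\begin{proof}
Let $a$ be a fixed vector with $\|a\|\le C$ and at most one non-zero entry outside $J$. Then $|x_i^\top a|\le C\sqrt k$ and $n^{-1}\sum_i\sigma_i^2(x_i^\top a)^2\le C$. Bernstein's inequality gives
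\begin{equation}\label{eq:bern}
\PP(|a^\top Y|>t)\le2\exp\Big\{-\frac{ct^2}{1+tL\sqrt{k/n}}\Big\}.
\end{equation}
Use this with $t=L/2$ and with $t=\ell/(32B)$. By (C.4) and union bounds, with probability $1-O(1/n)$,
\[
\|G_J^{-1}Y_J\|_\infty\le L/2,\qquad \max_{j\notin J}|Y_j-G_jG_J^{-1}Y_J|\le\ell/(32B).
\]
Work on this event and on the event in (d). The continuous map $u\mapsto G_J^{-1}\{Y_J-R_J(u)\}$ sends the cube $\{u\in\R^J:\|u\|_\infty\le L\}$ into itself. By Brouwer's theorem it has a fixed point $u$. At this point $\nabla_Jf(m+u)=-\ell s$, and for $j\notin J$,
\[
|\partial_jf(m+u)-p_j|\le\frac\ell{32B}+C\epsilon+\frac{C\ell}L\le\frac\ell{16B}.
\]
In particular $|\partial_jf(m+u)|<\ell$ outside $J$. By (a), $\sqrt n\tilde\beta+m+u$ has signs $s$ on $J$. So $m+u$ satisfies the optimality conditions and is a minimizer.

By strict convexity, all minimizers have the same values $(x_i^\top U)_{i\le n}$, and hence the same gradient. They therefore vanish outside $J$, and they coincide by (C.2).

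For the last claim, apply Lemma \ref{lem:known}(a) to $G_J^{-1}Y_J$, for which $\delta\le Ck/\sqrt n$. Both classes are preserved by taking outer and inner parallel sets. Hence Lemma \ref{lem:known}(b) shows that the remainder changes the probabilities by $O(\gamma_\cA\epsilon)$.
\end{proof}

\begin{lemma}\label{lem:mle}
Let $\|v\|_\infty\le L^2$. With $\PP_v$-probability $1-O(1/n)$, the function $\cL_n$ has a unique minimizer $\beta_{\hat v}$ on $\R^J$, and
\[
\|\hat v-v\|_\infty\le L,\qquad \hat v-v=\Sigma^{-1}W_J(0)+O(\epsilon),\qquad
\hat F_J(w)=\Sigma(w-\hat v)+O(\epsilon).
\]
The last relation is uniform over $\|w\|_\infty\le2L^2$.
\end{lemma}

\begin{proof}
By \eqref{eq:deriv} and Lemma \ref{lem:noise}(c), uniformly over these $w$,
\[
\hat F_J(w)=F_J(w-v,v)-W_J(w)=\Sigma(w-v)-W_J(0)+O(\epsilon).
\]
By \eqref{eq:bern}, $\|\Sigma^{-1}W_J(0)\|_\infty\le L/2$ with probability $1-O(1/n)$. The map $w\mapsto w-\Sigma^{-1}\hat F_J(w)$ then sends the cube $\|w-v\|_\infty\le L$ into itself. A fixed point $\hat v$ is a zero of $\hat F_J$, and it gives the unique minimizer by strict convexity. Evaluating the display at $\hat v$ gives the remaining claims.
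\end{proof}

\subsection{Proofs of Main Results}

\subsubsection{Proof of Proposition \ref{prop:irr}}
On the ball $\|u\|\le4\Lambda\ell\sqrt k$ we have $|z_i^\top u|/\sqrt n\le C\eta\le1$. There, \eqref{eq:deriv} gives $\|F(u,0)-Su\|_\circ\le C\rho\le C\ell/M$. For $t=1,2$, the map
\[
u\mapsto-t\ell q-\Sigma^{-1}\{F_J(u,0)-\Sigma u\}
\]
thus sends the ball into itself. A fixed point $u$ satisfies $F_J(u,0)=-t\ell s$ and $\|u+t\ell q\|\le C\ell/M$. Hence, for $j\notin J$,
\[
|F_j(u,0)|\le t\ell(1-2/B)+C\ell/M\le t\ell(1-1/B).
\]
For $j\in J$, $s_j(\sqrt n\beta_j+u_j)\ge(M-4\Lambda)\ell\sqrt k\ge t\ell/B$. So $\beta_u$ satisfies the optimality conditions at penalty $t\lambda$, with the margins of (C.3). Uniqueness follows as in Lemma \ref{lem:bahadur}. \qed

\subsubsection{Proof of Theorem \ref{thm:gauss}}
Apply Lemma \ref{lem:bahadur} under $\PP_v$, with $f(u)=\cL_n(\beta_v+u/\sqrt n)$ and
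\[
\tilde\beta=\beta_v,\quad m=m_1+Av,\quad p=F(m_1,0),\quad G=\partial_uF(m_1,0),\quad Y=W(m_1).
\]
Condition (a) follows from (C.3), since $\sqrt n\tilde\beta+m=\sqrt n\beta(\lambda)+v+Av$ and $\|v+Av\|_\infty=O(\ell/L)$. Condition (b) holds for $\xi_i=\varepsilon_ih'(t_i(m_1))$. By \eqref{eq:holder}, $\|\Gamma-V\|_\HS\le C\sqrt k\|v\|/\sqrt n\le C\epsilon$. Together with \eqref{eq:deriv} and Lemma \ref{lem:bias}, this gives (c).

For (d), Taylor's theorem gives, in the norm $\|\cdot\|_\circ$ and for $\|u\|\le\sqrt kL$,
\[
R(u)=\{GA+\partial_vF(m_1,0)\}v-\{W(m_1+v+Av+u)-W(m_1)\}+O(kL^4/\sqrt n).
\]
The first term vanishes on $J$ by the formula for $A$. Its other coordinates are at most $C\nu\|v\|\le C\ell/L$ in modulus. The second term is controlled by Lemma \ref{lem:noise}(c). Hence Lemma \ref{lem:bahadur} applies, and Lemma \ref{lem:known}(c) lets us replace $\Gamma$ by $V$. \qed

\subsubsection{Proof of Theorem \ref{thm:naive}}
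Work under $\PP_0$. For $t=1,2$, let $T_t$ be $\sqrt n$ times the error of the Lasso with penalty $t\lambda$, and let $H_t=\partial_uF_J(m_t,0)$. Condition (C.4) holds at $2\lambda$ with $M/2$ in place of $M$. By the preceding proof, with probability tending to one,
\begin{equation}\label{eq:two}
\begin{gathered}
T_t=m_t+H_t^{-1}W_J(m_t)+O(\epsilon),\qquad\|T_t-m_t\|_\infty\le L,\\
\hat F_J(T_t)=-t\ell s,\qquad\|\hat F(T_t)-F(m_t,0)\|_\infty\le\frac{t\ell}{16B}.
\end{gathered}
\end{equation}
Define
\[
\delta_n=\Big\|n^{-1}\sum_i(\varepsilon_i^2-\E\varepsilon_i^2)\,h'(t_i(0))^2z_iz_i^\top\Big\|_\HS .
\]
Independence gives $\E\delta_n^2\le Ck^2/n\to0$. We condition on data satisfying \eqref{eq:two}, Lemma \ref{lem:noise} and $\delta_n\le1/(4\Lambda)$. We then apply Lemma \ref{lem:bahadur} with $\tilde\beta=\bar\beta_n$, taking $f(u)$ to be the smooth part of the Bootstrap objective at $\bar\beta_n+u/\sqrt n$.

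\emph{Step 1: PB.} By \eqref{eq:pb}, for $u\in\R^J$,
\[
\nabla f(u)=\hat F(T_1+u)-\hat F(T_1)-Y,\qquad \xi_i=-\psi_i(t_i(T_1))\zeta_i .
\]
Take $m=T_2-T_1$, $p=\hat F(T_2)-\hat F(T_1)$ and $G=\partial\hat F(T_2)$. Then $p_J=-\ell s$. By \eqref{eq:first}, \eqref{eq:two} and $\rho\le\ell/M$,
\[
\|p-F(m_1,0)\|_\infty\le\frac{3\ell}{16B}+C\rho\le\frac\ell{2B}.
\]
Also $\sqrt n\bar\beta_n+m$ is within $L$ of $\sqrt n\beta(2\lambda)$ in each coordinate. This proves (a). Condition (b) follows from $|\psi_i(t_i(T_1))|\le C(1+|\varepsilon_i|)$. Condition (d) holds because $\|R(u)\|_\circ\le CL\|u\|^2/\sqrt n$.

By \eqref{eq:deriv} and Lemma \ref{lem:noise}, the rows of $G$ are bounded and $\|G_J-\Sigma\|\le C\nu$. Further, $\Gamma=n^{-1}\sum_i\psi_i(t_i(T_1))^2z_iz_i^\top$, and
\[
|\psi_i(t_i(T_1))^2-\psi_i(t_i(0))^2|\le C(1+|\varepsilon_i|)^2|z_i^\top T_1|/\sqrt n .
\]
By the second form of \eqref{eq:holder}, $\Gamma-\Sigma$ is the sum of a matrix of operator norm $O(\nu)$ and a matrix of Hilbert--Schmidt norm $\delta_n$. This proves (c). Since $\sqrt k\nu=\eta$, it also gives
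\begin{equation}\label{eq:cov}
\|G_J^{-1}\Gamma G_J^{-1}-\Sigma^{-1}\|_\HS=O_p(\eta).
\end{equation}
It remains to locate the mean. We have $\|H_2^{-1}-H_1^{-1}\|\le C\nu$, $\E\|W_J(m_t)\|^2\le Ck$, and
\[
\E\|W_J(m_2)-W_J(m_1)\|^2\le Ck\|m_2-m_1\|^2/n\le C\eta^2 .
\]
Thus \eqref{eq:two} gives $m=m^\PB+O_p(\eta)$.

\emph{Step 2: PRB.} By \eqref{eq:prb}, $\nabla f(u)=S(T_1)u-Y$ for $u\in\R^J$, with $\xi_i=\omega(t_i(T_1))^{1/2}e_i^*$. Take
\[
G=S(T_1),\qquad m=-\ell G_J^{-1}s,\qquad p=Gm,\qquad R=0 .
\]
By \eqref{eq:holder}, $\|G-S\|\le C\nu$. So $m=-\ell q+O(\rho)$, and \eqref{eq:first} gives $m=m_2-m_1+O(\rho)$ and $p=F(m_1,0)+O(\rho)$. Condition (a) follows as in Step 1.

The $i$th Pearson residual is at most $C(1+|\varepsilon_i|)$ in modulus, which gives (b). It differs from $\varepsilon_i/(\Var\varepsilon_i)^{1/2}$ by at most $C(1+|\varepsilon_i|)|z_i^\top T_1|/\sqrt n$, and these differences have mean square $O(\nu^2)$. The resampling variance is therefore $\hat\sigma^2=1+O(\nu)+O_p(n^{-1/2})$. Since $\Gamma=\hat\sigma^2G_J$, condition (c) holds with probability tending to one, and \eqref{eq:cov} holds again. Finally,
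\[
\|m-m^\PRB\|\le C\ell\sqrt k\,\|T_1-m_1\|/\sqrt n=O_p(\eta).
\]

\emph{Step 3: Conclusion.} Lemma \ref{lem:bahadur}, \eqref{eq:cov} and Lemma \ref{lem:known}(c) give the first assertion for both methods. By Lemma \ref{lem:bias}, $\|\Omega-\Sigma^{-1}\|_\HS\le C\eta$. Theorem \ref{thm:gauss} then gives
\begin{equation}\label{eq:real}
\Delta_\cA(Q_\beta,N(m_1,\Sigma^{-1}))=O(\eta+e_n(\cA)).
\end{equation}
The second assertion follows from Lemma \ref{lem:known}(d).

Suppose now that $\kappa^\bullet\to\infty$. Over balls, $Q_\beta$ and $\hat Q^\bullet$ are within $o_p(1)$ of Gaussian laws with bounded covariances and with means $m_1$ and $m$. Since $\|m-m_1\|\ge c\kappa^\bullet-O_p(1)$, a half-space separates the two laws asymptotically. Hence $\Delta_\cC\ge\Delta_\cB\to1$ in probability. \qed

\subsubsection{Proof of Theorem \ref{thm:refit}}
Write $\varrho=\|D\|_\HS$. Since $\E\|DZ\|^2=\varrho^2$ and $\E\|DZ\|^4\le3\varrho^4$, the Paley--Zygmund inequality gives
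\begin{equation}\label{eq:order}
c\min(1,\varrho)\le\tfrac12\E\Psi(2\|DZ\|)\le\E\Psi(\|DZ\|)\le\min(1,\varrho).
\end{equation}
The middle inequality uses the concavity of $\Psi$ on $[0,\infty)$. Also $\|D\|\le1$, so $\Var\|DZ\|^2\le2\varrho^2$ and
\begin{equation}\label{eq:large}
\PP(\|DZ\|<\varrho/2)\le C/\varrho^2 .
\end{equation}
If $\varrho>L$, then $\E\Psi(\|DZ\|)=1-o(1)$ and there is nothing to prove. So assume $\varrho\le L$.

Fix $\|v\|_\infty\le L^2$. By Theorem \ref{thm:gauss} and Lemma \ref{lem:mle}, with $\PP_v$-probability $1-O(1/n)$ we have $\hat\beta_n=\beta_{\hat v}$ and $\|\hat v\|_\infty\le2L^2$. Apply Theorem \ref{thm:gauss} at $v$ and at $\hat v$, and then Lemma \ref{lem:known}(d). This gives
\[
\Delta_\cA(Q_{\hat\beta_n},Q_{\beta_v})\le\Psi(\|DX\|)+O(e_n(\cA)),\qquad X=\Sigma^{-1/2}W_J(0).
\]
The covariance of $X$ is within $O(\epsilon)$ of $I_k$ in Hilbert--Schmidt norm.

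To replace $X$ by $Z$ when $\varrho>0$, put $\delta=\varrho n^{-1/12}\le1$ and $\varphi(x)=\Psi\{(\|Dx\|^2+\delta^2)^{1/2}\}$. Then $|\varphi(x)-\Psi(\|Dx\|)|\le\delta$, and the third derivative of $\varphi$ in direction $w$ is at most $C\delta^{-2}\|Dw\|^3$ in modulus. The vectors $w_i=\Sigma^{-1/2}z_i/\sqrt n$ satisfy
\[
\sum_i\|Dw_i\|^2\le C\varrho^2,\qquad \max_i\|Dw_i\|\le C\varrho\sqrt{k/n}\le C\varrho n^{-1/4}.
\]
Replace the summands of $X$ one at a time by Gaussian vectors with the same covariances, and then use Lemma \ref{lem:known}(c). We obtain
\[
|\E_v\Psi(\|DX\|)-\E\Psi(\|DZ\|)|\le C(\delta+\delta^{-2}\varrho^3n^{-1/4}+\epsilon)\le C(\varrho n^{-1/12}+\epsilon).
\]
Since $\varrho\le L\min(1,\varrho)$, the bound \eqref{eq:order} completes the proof for the parametric Bootstrap.

For a canonical link, PB with center $\beta_{\hat v}$ has $\nabla f(u)=F(u,\hat v)-Y$ on $\R^J$, with $\xi_i=\{y_i-\mu(t_i(\hat v))\}\zeta_i$. Apart from the noise $Y$, this is the problem treated in the proof of Theorem \ref{thm:gauss} at the parameter $\hat v$. So (a) and (d) of Lemma \ref{lem:bahadur} hold with the same $m$, $p$ and $G$. On the event of Lemma \ref{lem:noise}(a), condition (b) holds, and \eqref{eq:holder} gives $\|\Gamma-\Sigma\|_\HS\le\delta_n+C\epsilon$. Here $\delta_n$ is defined as in the preceding proof, now under $\PP_v$, and $\E_v\delta_n\le Ck/\sqrt n$. Condition (c) thus fails with probability $O(\epsilon)$. By Lemmas \ref{lem:bahadur} and \ref{lem:known}(c), the expected distance between this Bootstrap law and $Q_{\hat\beta_n}$ is $O(e_n(\cA))$. \qed

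\subsubsection{Proof of Theorem \ref{thm:lower}}
Let $\mathcal V=\{v\in\R^J:\|v\|_\infty\le L^2\}$. Give $v$ the prior $N(0,L^2\Sigma^{-1})$ conditioned on $\mathcal V$. With prior probability $1-O(1/n)$ we have $\|v\|_\infty\le L^2/4$. By Lemma \ref{lem:mle}, the following event therefore has marginal probability $1-O(1/n)$:
\[
\|\hat v\|_\infty\le L^2/2,\qquad \sup_{w\in\mathcal V}\|\hat F_J(w)-\Sigma(w-\hat v)\|\le C\epsilon .
\]
This event depends only on the data. Fix data in it, and let $\Pi$ be the posterior.

Put $\vartheta=(1+L^{-2})^{-1}$ and $\Pi_0=N(\vartheta\hat v,\vartheta\Sigma^{-1})$. Then $\Pi_0(\mathcal V)=1-O(1/n)$. Let $\Pi_1$ be $\Pi_0$ conditioned on $\mathcal V$. In the interior of $\mathcal V$,
\[
\nabla\log\frac{d\Pi}{d\Pi_1}(w)=-\hat F_J(w)+\Sigma(w-\hat v).
\]
A Gaussian law with covariance at most $\Lambda I_k$, conditioned on a convex set, satisfies the logarithmic Sobolev inequality with constant $\Lambda$. This is the Bakry--\'Emery criterion \cite{BGL}. Thus
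\[
\mathrm{KL}(\Pi\,\|\,\Pi_1)\le\frac\Lambda2\int\Big\|\nabla\log\frac{d\Pi}{d\Pi_1}\Big\|^2d\Pi\le C\epsilon^2 .
\]
By Pinsker's inequality, $\Pi$ and $\Pi_0$ are within $O(\epsilon)$ in total variation.

Write $N_v=N(m_1+Av,\Omega)$ and $v_\pm=\vartheta\hat v\pm\sqrt\vartheta\,\Sigma^{-1/2}Z$. Both $v_+$ and $v_-$ have law $\Pi_0$. Let $Q$ be any probability measure. By Theorem \ref{thm:gauss}, the triangle inequality and Lemma \ref{lem:known}(d),
\begin{align*}
\int\Delta_\cB(Q,Q_{\beta_v})\,d\Pi(v)
&\ge\tfrac12\E\{\Delta_\cB(Q,N_{v_+})+\Delta_\cB(Q,N_{v_-})\}-C\epsilon\\
&\ge\tfrac12\E\Delta_\cB(N_{v_+},N_{v_-})-C\epsilon\\
&=\tfrac12\E\Psi(2\sqrt\vartheta\,\|DZ\|)-C\epsilon .
\end{align*}
Concavity gives $\Psi(\sqrt\vartheta x)\ge\sqrt\vartheta\,\Psi(x)\ge(1-L^{-2})\Psi(x)$. Take $Q$ to be the value of the estimator and average over the data. The maximal risk is at least the Bayes risk, which proves the bound for $\cB$. The bound for $\cC$ follows from $\cB\subset\cC$. \qed

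\subsubsection{Proof of Corollary \ref{cor:minimax}}
Part (a) follows from Theorems \ref{thm:refit} and \ref{thm:lower} and from \eqref{eq:order}. For (b), use $\Psi(x)=x/\sqrt{2\pi}+O(x^3)$. Both main terms then equal $\E\|DZ\|/\sqrt{2\pi}+O(\varrho^3)$, and $\E\|DZ\|\asymp\varrho$. Part (c) follows from Theorem \ref{thm:lower} and \eqref{eq:large}. \qed

\subsubsection{Proof of Proposition \ref{prop:size}}
The first expansion is \eqref{eq:second} applied to $m_2-2m_1$. Next, $\omega'=\mu''h'+\mu'h''$ and $\rho/\sqrt n=\nu^2$. Taylor's theorem, \eqref{eq:deriv} and \eqref{eq:first} therefore give
\[
S_J(m_1)=\Sigma-\frac{\lambda}{n}K_1+O(\nu^2),\qquad
\partial_vF_J(m_1,0)=-\frac\lambda nK_1+O(\nu^2).
\]
The second relation uses $F(0,v)=0$ and $\partial_uF(0,v)=S(v)$. Inverting the first gives
\[
m^\PRB=-\ell q-\frac{\ell^2}{\sqrt n}\Sigma^{-1}K_1q+O(\rho\nu).
\]
Subtract \eqref{eq:second} with $t=1$, and note that $K_1-K_2/2=K_0/2$. This proves the second expansion. The third follows from the formula for $A$, since $H^{-1}=\Sigma^{-1}+O(\nu)$ and $\Omega^{-1/2}=\Sigma^{1/2}+O(\nu)$. The final bounds hold because $\|q\|+\|K_r\|\le C\sqrt k$, by \eqref{eq:holder}. \qed

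\subsubsection{Proof of Theorem \ref{thm:example}}
Because the array has strength four, $n^{-1}\sum_iz_iz_i^\top=I_k$ and $n^{-1}\sum_i(z_i^\top u)^4\le3\|u\|^4$. Also $|x_{ij}|\le3$ and $x_i^\top\beta=\theta a_i$. Thus (C.1) and (C.2) hold. Condition (C.4) holds because $\nu$ and $k/\sqrt n$ tend to zero polynomially.

The logistic function satisfies $\mu(-x)=1-\mu(x)$. So at the point $\theta'\mathbf 1/\sqrt k$ of $\R^J$, the gradient of $n^{-1}\E_\beta\cL_n$ equals $\{\mu(\theta')-\mu(\theta)\}\mathbf 1/\sqrt k$ on $J$ and vanishes elsewhere. It follows that
\[
\beta(t\lambda)=\theta_t\mathbf 1/\sqrt k,\qquad \mu(\theta_t)=\mu(\theta)-t\nu,\qquad t=1,2 .
\]
Hence (C.3) holds at both penalties. Sign consistency and Euclidean consistency follow from Theorem \ref{thm:gauss} and the representation in its proof.

We have $\Sigma=\omega(\theta)I_k$ with $\omega(\theta)=1/\{4\cosh^2(\theta/2)\}$. Since $\mu''$ is odd and $\mu''(\theta)/\mu'(\theta)=-\tanh(\theta/2)$, all three matrices $K_r$ equal $-\sqrt k\tanh(\theta/2)I_k$. Proposition \ref{prop:size} now gives
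\[
\kappa^\PB=(c_\theta+o(1))\rho,\qquad \kappa^\PRB=(c_\theta/2+o(1))\rho,\qquad
D=-2\nu\sinh(\theta)I_k+O(\nu^2).
\]
Here $\rho\asymp n^{\alpha+2\tau-1/2}$ and $\eta\asymp n^{\alpha+\tau-1/2}=o(\rho)$. Also $e_n(\cA)=o(\eta)$ in the stated cases. Theorem \ref{thm:naive} and Corollary \ref{cor:minimax} give every assertion except the one on coverage.

In case (b) we have $\eta\to0$. By \eqref{eq:real} and Theorem \ref{thm:naive}, the true and Bootstrap norms have asymptotically the laws of $\|m+\Sigma^{-1/2}Z\|$ with $m=m_1$ and $m=m^\bullet$ respectively. Each such norm equals $\{\|m\|^2+k/\omega(\theta)\}^{1/2}+O_p(1)$. Both $m_1$ and $m^\bullet$ are negative multiples of $\mathbf 1$, with lengths of order $\ell\sqrt k\gg\sqrt k$. By Proposition \ref{prop:size}, $m^\bullet$ is shorter by an amount of order $\rho\to\infty$. So $\sqrt n\|\bar\beta_n-\beta\|$ exceeds any fixed Bootstrap quantile with probability tending to one. \qed

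\end{document}
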